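\documentclass[11pt]{article}
\usepackage[scale=.7,centering]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\C}{\mathcal C}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\labelenumi}{(\alph{enumi})}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{Every class of densities has a consistent prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove that every class of probability densities, on a countable or
continuous alphabet, carries a discrete prior whose posterior is consistent
in total variation at every member of the class. The same prior can match,
within a factor of two, a uniform error bound that some other learner achieves
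with superpolynomially small failure probability. In particular, ordinary
Bayesian updating attains the nonparametric rates given by Hellinger metric
entropy, with no bracketing or Kullback--Leibler condition.
\end{abstract}

\section{Introduction}

A learner receives independent observations from an unknown member $P$ of a
class $\C$ of distributions. A Bayesian learner fixes a prior on $\C$ once,
and from then on does nothing but condition on the data. Two things may be
asked of such a prior.
\begin{itemize}
\item Its posterior should converge to $P$ for every $P\in\C$, with no
exceptional set.
\item It should converge about as fast as a learner that is free to
ignore Bayes' rule.
\end{itemize}

\noindent
The standard guarantees of either kind rest on conditions that some classes
allow no prior to satisfy. We show that a suitable prior exists nonetheless,
provided only that the members of $\C$ have densities. Ryabko has asked whether
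discrete Bayesian mixtures remain universal on infinite alphabets and under
other measures of error. Our result settles this for i.i.d.\ data and absolute
error. It also removes the bracketing hypothesis from the existence theorem for
rate-optimal priors of \citet{GGV00}.

The next section explains the difficulty and reviews earlier work.
Section~\ref{frame} states the result as Theorem~\ref{main}. It is derived from
three propositions, which are collected in Section~\ref{three}. The last
section gives two extensions, a limitation, and an open question.

\section{Informal account of the problem}\label{informal}

Suppose that your prior is divided between two hypotheses, called
\emph{near} and \emph{far} in Table~\ref{tab}, and that the data come from a
third distribution $P$. The first hypothesis misplaces one percent of the
probability, and the second misplaces thirty percent. Your posterior will
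still settle on the second. Each occurrence of the rare symbol multiplies the
odds in its favor by $10^{98}$, and the common symbols cannot make up for this.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc|cc}
 & symbol 1 & symbol 2 & symbol 3 & distance from $P$ & $\KL(P\|\cdot)$\\ \hline
$P$  & $.5$ & $.49$ & $.01$ & $0$ & $0$\\
near & $.5$ & $.5-10^{-100}$ & $10^{-100}$ & $.01$ & $2.25$\\
far  & $.8$ & $.19$ & $.01$ & $.30$ & $.23$
\end{tabular}
\caption{Total variation and Kullback--Leibler divergence (both rounded)
can rank hypotheses in opposite orders.}\label{tab}
\end{table}

The obvious repair is to give $P$ some prior weight. But an uncountable class
may contain uncountably many distributions in need of repair. Worse, each
hypothesis added to help one of them is a new rival for all the others. What
has to be decided is whether all the repairs can be made with finite total
weight.

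The usual way around this difficulty is to assume that the prior charges every
Kullback--Leibler neighborhood of every $P\in\C$. Even for a small class there
may be no such prior. Take as alphabet the pairs $(k,i)$ with $k\ge1$ and
$1\le i\le 2^{2^k}$. For each sequence $\theta$ of admissible second
coordinates, let $P_\theta$ give mass $2^{-k}$ to $(k,\theta_k)$. Given a prior
with mean distribution $\nu$, choose $\theta_k$ so that
$\nu(k,\theta_k)\le2^{-2^k}$. Then $\KL(P_\theta\|\nu)=\infty$. If the prior
gave mass $\pi>0$ to $\{Q:\KL(P_\theta\|Q)<1\}$, convexity would yield
$\KL(P_\theta\|\nu)\le1+\log(1/\pi)$, so that mass is zero. The class cannot be
covered by finitely many brackets either, since $\sup_\theta P_\theta$ has
infinite mass. Yet it is covered by $\exp O(\eps^{-2})$ Hellinger balls of
radius $\eps$, and so can be learned at rate $n^{-1/4}$.

We shall simply make the repairs, one at a time, and keep account of their cost.
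Everything depends on how much weight is added at each step. We add little
enough that the cost can be charged to the rivals being defeated. At the same
time, we add enough that the new hypothesis, on a fair share of its own samples,
outweighs all those added earlier for the same purpose. Because of the second
property, most of the added weight lies on hypotheses that can be recognized
from their samples, up to a short list. A short list can be tested. Hence old
repairs eventually stop creating a need for new ones.

The study of these questions goes back to \citet{Doob49}, who proved
consistency outside a set of prior probability zero.
\citet{Freedman63,Freedman65} showed that on a countable alphabet the
exceptional set is typically large in the sense of category; see also
\citet{DF86}. He also constructed everywhere consistent priors for the class of
\emph{all} distributions on that alphabet. These do not supply a prior on a
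given subclass, which will usually have measure zero. The Kullback--Leibler
condition is due to \citet{Schwartz65}, and underlies the total variation
results of \citet{BSW99} and \citet{Walker04}. \citet{GGR97} obtained consistent
priors on compact classes whose entropy grows slowly enough, and
\citet{Kleijn21} gave weaker sufficient conditions on a given prior.

As for rates, \citet{LeCam73} and \citet{Birge83} built estimators from tests
and bounded their error by Hellinger metric entropy.
\citet[Section 3]{GGV00} constructed priors that attain the corresponding rate
with entropy replaced by bracketing entropy. \citet{Birge15} examined the extra
assumptions that Bayes estimators appear to need, and \citet{BB20} avoided such
assumptions by replacing the likelihood with a robust substitute.

Closest in aim is the work of \citet{Ryabko09,Ryabko10,Ryabko18}, which allows
an arbitrary class of processes on a finite alphabet. He showed that if any
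predictor has vanishing expected time-averaged Kullback--Leibler error, then so
does a discrete Bayesian mixture. He asked about almost sure convergence and
error that is not averaged over time \citep[Section 4]{Ryabko09}, and about
other losses and countable or continuous alphabets
\citep[concluding section]{Ryabko18}. We make all of these changes at once, for
i.i.d.\ data. His proofs also select hypotheses by a greedy covering, but the
measure to be covered is fixed in advance. Ours grows with the prior under
construction. To our knowledge, the existence of an everywhere consistent prior
on an arbitrary class was not known even for a countable alphabet.

\section{Setting and Main Result}\label{frame}

Let $\X$ be a measurable space, the \textbf{alphabet}, and let $\C$ be a
nonempty class of probability measures on $\X$. Write
$\|P-Q\|=\sup_D|P(D)-Q(D)|$ for total variation distance. We call $\C$
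\textbf{separable} if it has a countable dense subset for this distance.
If the $\sigma$-field of $\X$ is countably generated, then every class of
densities with respect to a $\sigma$-finite measure is separable, because the
corresponding $L^1$ space is. This includes every class of distributions on a
countable alphabet and every class of Lebesgue densities on a Euclidean space.
No measurability of $\C$ is assumed.

The sample $X^n=(X_1,\dots,X_n)$ has law $P^n$ for some $P\in\C$.

\begin{defn}
A \textbf{discrete prior} $\Pi$ is a probability distribution on a countable
subset of $\C$. Its \textbf{posterior} is
$$
\Pi(S\mid x)=\frac{\sum_{Q\in S}\Pi(Q)\,q^n(x)}{\sum_Q\Pi(Q)\,q^n(x)},
\qquad S\subseteq\C,\ x\in\X^n,
$$
where the $q^n$ are densities of the $Q^n$ with respect to a common measure.
The prior is \textbf{consistent at $P$} if, almost surely under $P$, the
posterior is defined for all $n$ and
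$\Pi(Q:\|Q-P\|>\eps\mid X^n)\to0$ for every $\eps>0$.
\end{defn}

The competing learner may be judged by any pseudometric $d$ on a set containing
$\C$. For example, $d$ may be Hellinger distance, a Wasserstein distance, or
the distance between the values of a parameter.

\begin{defn}
A \textbf{learner} is a sequence of maps $\widehat P_n$ from $\X^n$ to the
domain of $d$, such that $d(\widehat P_n(\cdot),Q)$ is measurable for each
$Q\in\C$. It has \textbf{radius} $r_n$ with \textbf{failure probability}
$\eta_n$ if
$$
P^n\big(d(\widehat P_n,P)>r_n\big)\le\eta_n\qquad\text{for all }P\in\C
\text{ and all }n.
$$
A nonnegative sequence is \textbf{negligible} if it is $O(n^{-a})$ for
every $a>0$.
\end{defn}

\begin{thm}\label{main}
Let $\C$ be separable, and let some learner have radius $r_n$ with negligible
failure probability $\eta_n$. Then there is a discrete prior $\Pi$ on $\C$ with
both of the following properties.
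\begin{enumerate}
\item $\Pi$ is consistent at every $P\in\C$.
\item There is an $N_0$, depending only on the sequence $(\eta_n)$, such that
for all $n\ge N_0$ and all $P\in\C$,
$$
P^n\Big(\Pi\big(Q:d(Q,P)>2r_n\mid X^n\big)>n^{-2}\Big)\le2n^{-2}+\eta_n .
$$
\end{enumerate}
\end{thm}

\noindent
The hypothesis about the learner holds trivially with $d\equiv0$, so part (a)
requires nothing but separability. By the Borel--Cantelli lemma, the event in
(b) occurs almost surely for only finitely many $n$. We record two
corollaries. The first shows that separability is the exact condition for (a).

\begin{cor}\label{cor1}
For any class $\C$ the following are equivalent:
(i) $\C$ is separable;
(ii) some discrete prior is consistent at every $P\in\C$;
(iii) for some discrete prior, the predictive distribution
$\sum_Q\Pi(Q\mid X^n)\,Q$ converges to $P$ in total variation, almost surely,
for every $P\in\C$.
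\end{cor}

\begin{proof}[Proof of Corollary \ref{cor1}]
Theorem~\ref{main}(a) leads from (i) to (ii), and convexity of total variation
leads from (ii) to (iii). Under (iii), $\C$ lies in the closed convex hull of a
countable set, and such a hull is separable.
\end{proof}

For the second corollary, let $h$ be Hellinger distance, given by
$h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $N(\eps)$ be the least number of
Hellinger balls of radius $\eps$ that cover $\C$.

\begin{cor}\label{cor2}\mbox{}
\begin{enumerate}
\item Suppose that $\log N(\eps_n)\le n\eps_n^2$, where $\eps_n\to0$ and
$n\eps_n^2/\log n\to\infty$. Then the conclusions of Theorem~\ref{main} hold
with $d=h$, $r_n=c\,\eps_n$ and $\eta_n=e^{-n\eps_n^2}$, for an absolute
constant $c$.
\item Suppose that $\C$ is separable, and that a Borel measurable learner with
values in $\C$ has total variation radius $\varrho_n$ with failure probability
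$1/3$. Let $1\le g_n\le n$ be integers with $g_n/\log n\to\infty$. Then the
conclusions hold in total variation with
$r_n=3\varrho_{\lfloor n/g_n\rfloor}$ and $\eta_n=e^{-g_n/18}$.
\end{enumerate}
\end{cor}

\noindent
Part (a) is the rate theorem of \citet[Section 3]{GGV00} with ordinary covering
numbers in place of bracketing numbers. It gives rate $n^{-1/4}$ for the example
in Section~\ref{informal} and for each of its subclasses. Part (b) says that a
separable class that is PAC learnable at all is PAC learnable by one fixed
prior, at the cost of little more than a logarithmic factor in the sample size.
The class need not be totally bounded.

\begin{proof}[Proof of Corollary \ref{cor2}]
It suffices to exhibit the learners, both of which are standard.

For (a), the class is totally bounded and hence separable. We use the robust
tests of Le Cam and Birg\'e \citep[see][]{Birge13}. There are absolute constants
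$\xi,\kappa>0$ such that any two distributions $P_0,P_1$ admit a test on $\X^n$
with the following property: for $i=0,1$, it rejects $P_i$ with probability at
most $\exp(-\kappa nh^2(P_0,P_1))$ under every $P$ with
$h(P,P_i)\le\xi h(P_0,P_1)$. Put $a=\max(1/\xi,\sqrt{2/\kappa})$. In a minimal
$\eps_n$-net, test every pair at distance greater than $a\eps_n$. Output the
first point that is never rejected, or a fixed point if there is none. A net
point within $\eps_n$ of $P$ is rejected in some test with probability at most
$e^{n\eps_n^2}e^{-2n\eps_n^2}$. If it is not rejected, the output is within
$a\eps_n$ of it. So $c=a+1$ will do.

For (b), run the given learner on $g_n$ disjoint blocks of length
$\lfloor n/g_n\rfloor$, and let $\varrho$ be its radius at that length. Output
the first estimate that is within $2\varrho$ of more than half the estimates,
or a fixed point if there is none. By Hoeffding's inequality, more than half
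are within $\varrho$ of $P$ except with probability $e^{-g_n/18}$. In that case
the output is within $3\varrho$ of $P$.
\end{proof}

\section{Three Propositions}\label{three}

From now on $\C$ is separable. Fix a dense sequence $R_1,R_2,\dots$ in $\C$,
with repetitions allowed. Every $P\in\C$ has a finite density $p$ with respect
to $\lambda=\sum_l2^{-l}R_l$, and $p^n$ denotes the product density on $\X^n$.

It is convenient to leave priors unnormalized. A \textbf{weight} $W$ is a finite
measure on a countable subset of $\C$. Its total mass is $|W|$, and its mixture
density is $f_n[W]=\sum_QW(Q)\,q^n$, which is finite $\lambda^n$-almost
everywhere. Our starting weight is
$$
W_0=\sum_{l\ge1}2^{-l}\delta_{R_l}.
$$
The set where $f_n[W_0]$ vanishes is null for every $R_l^n$. Since
$\|P^n-R_l^n\|\le n\|P-R_l\|$, it is null for every $P^n$ with $P\in\C$. Thus
any weight $W\ge W_0$ has a posterior that is defined almost surely under every
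member of $\C$.

\begin{defn}
A \textbf{task} $j$ consists of a sample size $n=n_j\ge2$, a nonempty set
$F_j\subseteq\C$, and a measurable set $A_{j,Q}\subseteq\X^n$ for each
$Q\in\C$. Put
$$
b_j[W]=\sum_QW(Q)\,q^n\,\ind_{A_{j,Q}} .
$$
The weight $W$ \textbf{fulfills} the task if
$$
P^n\big(b_j[W]>n^{-2}f_n[W]\big)\le2n^{-2}\qquad\text{for all }P\in F_j .
$$
\end{defn}

\noindent
Think of $A_{j,Q}$ as the set of samples on which $Q$ is unwanted. Then
$b_j[W]/f_n[W]$ is the posterior probability of the unwanted hypotheses. The
task is to keep it small whenever the truth lies in $F_j$.

\begin{defn}
A weight $V$ is \textbf{$n$-steep} if it can be written as a finite sum
$\sum_{i=1}^It_i\delta_{P_i}$, with $t_i>0$, in such a way that
$$
P_i^n\Big(t_ip_i^n\ge\sum_{i'<i}t_{i'}p_{i'}^n\Big)\ge n^{-2}
\qquad\text{for all }i\le I .
$$
The sum may be empty, and the $P_i$ need not be distinct.
\end{defn}

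The first proposition carries out the repairs and bounds their cost.

\begin{prop}\label{repair}
Let a countable family of tasks be given. For $s=0,1,2,\dots$ there are weights
$V_j^s$ on $F_j$, nondecreasing in $s$ and nonzero for only finitely many $j$ at
each $s$, such that the following hold with $W^s=W_0+\sum_jV_j^s$.
\begin{enumerate}
\item Each $V_j^s$ is $n_j$-steep.
\item Let $n=n_j$, and let $T\subseteq\X^n$ be any measurable set with
$P^n(T)\ge1-\frac12n^{-2}$ for all $P\in F_j$. Then
$$
|V_j^s|\le4n^4\sum_QW^s(Q)\,Q^n(T\cap A_{j,Q}).
$$
\item If $\sup_s|W^s|<\infty$, then $W=\lim_sW^s$ fulfills every task.
\end{enumerate}
\end{prop}

\noindent
The set $T$ plays no part in the construction, so we are free to choose it after
seeing $W^s$. The other two propositions provide a good choice.

\begin{defn}
A \textbf{list} of size $M$ on $\X^m$ assigns to each $y\in\X^m$ a set $\LL(y)$
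of at most $M$ elements of a fixed countable subset of $\C$, with
$\{y:Q\in\LL(y)\}$ measurable for each $Q$.
\end{defn}

\begin{prop}\label{lists}
Let $V$ be $m$-steep, and let $L$ and $r$ be positive integers. There is a list
$\LL$ of size $Lr$ on $\X^{mr}$ such that
$$
\sum_QV(Q)\,Q^{mr}(Q\notin\LL)\le\big(m^22^{1-L}+e^{-r/(2m^2)}\big)\,|V| .
$$
\end{prop}

\noindent
What matters here is that neither the size of the list nor the error depends on
the number of atoms of $V$.

The third proposition turns a list into a test. It is a version of the method
of \citet{Yatracos85}; see also \citet{DL01}. Testing a list that is itself
computed from data is familiar from work on sample compression
\citep{Ashtiani20}. Say that $\LL(y)$ \textbf{$\eps$-misses} $Q$ if
$\|Q'-Q\|>\eps$ for all $Q'\in\LL(y)$.

\begin{prop}\label{tests}
Let $n\ge2$, $\eps>0$ and $R\in\C$, and let $\LL$ be a list of size $M$ on
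$\X^{\lfloor n/2\rfloor}$. There is a measurable $T\subseteq\X^n$ such that
\begin{align*}
P^n(T)&\ge1-Me^{-n\eps^2/4}&&\text{if }\|P-R\|\le\eps,\\
Q^n(T)&\le e^{-n\eps^2/4}+Q^{\lfloor n/2\rfloor}(\LL\ \eps\text{-misses }Q)
&&\text{if }\|Q-R\|>4\eps .
\end{align*}
\end{prop}

\section{Proof of Theorem \ref{main}}

Part (b) on its own needs only Proposition~\ref{repair}, and shows the
accounting in its simplest form. We treat it first and then add the tasks needed
for part (a).

\medskip
\noindent\textbf{Part (b) alone.}

For each $n\ge N_0$, where $N_0\ge2$ is to be chosen, introduce a task of
\textbf{level $0$} with sample size $n$ and
$$
F_j=\C,\qquad A_{j,Q}=\{x:d(\widehat P_n(x),Q)>r_n\}.
$$
Since $Q^n(A_{j,Q})\le\eta_n$ for all $Q$, Proposition~\ref{repair}(b) with
$T=\X^n$ gives
\begin{equation}\label{zero}
|V_j^s|\le4n^4\eta_n\,|W^s| .
\end{equation}
Choose $N_0$ so that $\sum_{n\ge N_0}4n^4\eta_n\le\frac12$. Then
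$|W^s|\le1+\frac12|W^s|$. As $|W^s|$ is finite, it is at most $2$. By
Proposition~\ref{repair}(c) the limit $W$ fulfills every task.

Put $\Pi=W/|W|$, and let $P\in\C$ and $n\ge N_0$. Outside an event of
$P^n$-probability at most $2n^{-2}+\eta_n$, we have both
$$
\Pi\big(Q:d(\widehat P_n,Q)>r_n\mid X^n\big)\le n^{-2}
\quad\text{and}\quad d(\widehat P_n,P)\le r_n .
$$
The triangle inequality now gives (b). This last step applies to any weight
$W\ge W_0$ that fulfills the tasks of level $0$.

\medskip
\noindent\textbf{Both parts together.}

We begin by fixing some numbers, none of which depends on $\C$. Put
$\eps_k=2^{-k}$ and
$$
a_n=e^{-\sqrt n}+n2^{1-n}+e^{-n^{1/4}/8}.
$$
Define $u_0(n)=4n^4\eta_n$ and, for $k\ge1$,
\begin{equation}\label{budget}
u_k(n)=4n^5\Big(e^{-n\eps_k^2/4}+a_n+\sum_{k'<k}\ \sum_{m>n^{1/4}}u_{k'}(m)\Big).
\end{equation}
If $u$ is negligible, then so is $n\mapsto\sum_{m>n^{1/4}}u(m)$. By induction
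every $u_k$ is negligible. We can therefore choose integers $N_k\ge2$ such that
\begin{equation}\label{start1}
\sum_{n\ge N_k}n\,u_k(n)\le2^{-k-2}\qquad(k\ge0),
\end{equation}
and also
\begin{equation}\label{start2}
\big(\lceil e^{\sqrt n}\rceil+kn^3\big)\,e^{-n\eps_k^2/4}\le\tfrac12n^{-2}
\qquad(k\ge1,\ n\ge N_k).
\end{equation}

Keep the tasks of level $0$, with this new value of $N_0$. For each $k\ge1$,
$n\ge N_k$ and $1\le l\le n$, add a task of \textbf{level $k$} with sample size
$n$ and \textbf{center} $R_l$, defined by
$$
F_j=\{P\in\C:\|P-R_l\|\le\eps_k\},\qquad
A_{j,Q}=\begin{cases}\X^n&\text{if }\|Q-R_l\|>4\eps_k,\\
\emptyset&\text{otherwise.}\end{cases}
$$
Apply Proposition~\ref{repair} to the whole family. We must show that $|W^s|$
stays bounded.

Fix $s$ and write $V_j=V_j^s$. Let $v_k(n)$ be the sum of $|V_j|$ over the tasks
of level $k$ and sample size $n$, and put
$$
\Gamma=\sum_ll\,2^{-l}+\sum_jn_j|V_j|=2+\sum_{k\ge0}\sum_{n\ge N_k}n\,v_k(n).
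$$
Only finitely many $V_j$ are nonzero, so $\Gamma$ is finite. Clearly
$|W^s|\le\Gamma$. We claim that
\begin{equation}\label{claim}
v_k(n)\le u_k(n)\,\Gamma\qquad\text{for all $k$ and $n$.}
\end{equation}
The proof is by induction on $k$. For $k=0$ the claim follows from
(\ref{zero}). Let $k\ge1$, and assume it for all smaller levels. We may take
$n\ge N_k$, since otherwise $v_k(n)=0$.

We build a list $\LL$ on $\X^{\lfloor n/2\rfloor}$. Call a task \textbf{old} if
its level is less than $k$ and its sample size is at most $n^{1/4}$. There are
at most $kn$ old tasks. For an old task $j$ with sample size $m$, the weight
$V_j$ is $m$-steep. Apply Proposition~\ref{lists} to it with $L=n$ and
$r=\lfloor n/(2m)\rfloor$. Since $2\le m\le n^{1/4}$, we have $r\ge n/(4m)$ and
$r/(2m^2)\ge n^{1/4}/8$. The resulting list $\LL_j$ has size at most $n^2$. It
uses only the first $mr\le\lfloor n/2\rfloor$ observations, and it satisfies
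\begin{equation}\label{old}
\sum_QV_j(Q)\,Q^{\lfloor n/2\rfloor}(Q\notin\LL_j)
\le\big(n2^{1-n}+e^{-n^{1/4}/8}\big)|V_j| .
\end{equation}
Put $M=\lceil e^{\sqrt n}\rceil$, and let $\LL$ be the union of
$\{R_1,\dots,R_M\}$ with all these $\LL_j$. Its size is at most $M+kn^3$.

Next we bound the weight that this list misses,
$$
\Delta=\sum_QW^s(Q)\,Q^{\lfloor n/2\rfloor}(\LL\ \eps_k\text{-misses }Q).
$$
The expression is linear in $W^s$, which we split into four parts.
\begin{itemize}
\item The first $M$ terms of $W_0$, together with the $V_j$ of level at least
$k$ and sample size at most $M$. The center of such a task is among
$R_1,\dots,R_M$, and each atom of $V_j$ is within $\eps_k$ of that center. This
part contributes nothing.
\item The other terms of $W_0$, together with the other $V_j$ of level at least
$k$. Each is counted in $\Gamma$ with a coefficient greater than $M$. So this
part has mass at most $\Gamma/M\le e^{-\sqrt n}\,\Gamma$.
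\item The $V_j$ of old tasks. By (\ref{old}) they contribute at most
$(n2^{1-n}+e^{-n^{1/4}/8})\,\Gamma$.
\item The $V_j$ of level less than $k$ and sample size greater than $n^{1/4}$.
Their mass is bounded by the induction hypothesis.
\end{itemize}
Adding the four bounds, we obtain
\begin{equation}\label{missed}
\Delta\le\Big(a_n+\sum_{k'<k}\ \sum_{m>n^{1/4}}u_{k'}(m)\Big)\Gamma .
\end{equation}

Now let $j$ be a task of level $k$ with sample size $n$ and center $R_l$. Take
the set $T$ given by Proposition~\ref{tests} for $\LL$, $R_l$ and $\eps_k$. By
(\ref{start2}) it satisfies the hypothesis of Proposition~\ref{repair}(b). Hence
$$
|V_j|\le4n^4\sum_{Q:\,\|Q-R_l\|>4\eps_k}W^s(Q)\,Q^n(T)
\le4n^4\big(e^{-n\eps_k^2/4}\,\Gamma+\Delta\big).
$$
There are $n$ such tasks. Summing over them and using (\ref{missed}) and
(\ref{budget}) completes the induction.

From (\ref{claim}) and (\ref{start1}) we get $\Gamma\le2+\frac12\Gamma$.
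Therefore $|W^s|\le\Gamma\le4$ for every $s$. By Proposition~\ref{repair}(c),
the limit $W$ fulfills all the tasks. Put $\Pi=W/|W|$. Part (b) follows from the
tasks of level $0$, as before.

For part (a), let $P\in\C$ and $k\ge1$, and choose $l$ with
$\|P-R_l\|\le\eps_k$. For each $n\ge\max(l,N_k)$, the task of level $k$ with
sample size $n$ and center $R_l$ is fulfilled. Any $Q$ farther than $5\eps_k$
from $P$ is farther than $4\eps_k$ from $R_l$, so
\begin{equation}\label{quant}
P^n\Big(\Pi\big(Q:\|Q-P\|>5\eps_k\mid X^n\big)>n^{-2}\Big)\le2n^{-2}.
\end{equation}
By the Borel--Cantelli lemma, $\Pi(Q:\|Q-P\|>5\eps_k\mid X^n)\to0$ almost
surely. Intersecting these events over $k$ proves (a). \hfill\qed

\section{Proofs of Propositions \ref{repair}--\ref{tests}}

\begin{proof}[Proof of Proposition \ref{repair}]
Choose a countable dense subset $F_j'$ of each $F_j$. Arrange the pairs $(j,P)$
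with $P\in F_j'$ in a sequence in which each pair occurs infinitely often. Start
with $V_j^0=0$ for all $j$.

Suppose that $(j,P)$ is the pair considered at step $s$. Write $n=n_j$,
$B=n^2b_j[W^s]$, and
$$
U=\{x\in\X^n:f_n[V_j^s](x)<B(x)\}.
$$
If $P^n(U)\le2n^{-2}$, change nothing. Otherwise consider, for $t>0$,
$$
g(t)=P^n\big(U\cap\{B\ge tp^n\}\big).
$$
This function is nonincreasing and left-continuous. Since $B>0$ on $U$, it tends
to $P^n(U)$ as $t\to0$. Since $B<\infty$ and $p^n>0$ almost surely under $P^n$,
it tends to $0$ as $t\to\infty$. So there is a largest $t$ with
$g(t)\ge n^{-2}$. Set
$$
V_j^{s+1}=V_j^s+t\,\delta_P,
$$
and leave the other weights as they are. By maximality of $t$, we have
$P^n(U\cap\{B>tp^n\})=\lim_{t'\downarrow t}g(t')\le n^{-2}$. Because
$P^n(U)>2n^{-2}$, the chosen $t$ thus satisfies both
\begin{equation}\label{two}
P^n\big(U\cap\{tp^n\ge B\}\big)\ge n^{-2}
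\quad\text{and}\quad
P^n\big(U\cap\{tp^n\le B\}\big)\ge n^{-2}.
\end{equation}

On the first of these sets, $tp^n\ge B>f_n[V_j^s]$. Listing the terms of $V_j^s$
in the order in which they were added therefore proves (a).

For (b), write $V_j^s=\sum_{i\le I}t_i\delta_{P_i}$ in that order. Let $B_i$ be
the function $B$ at the step when term $i$ was added, and let $S_i$ be the
second set in (\ref{two}) at that step. The weights only increase, so
$B_i\le n^2b_j[W^s]$. Given $x\in\bigcup_iS_i$, let $i$ be the last index with
$x\in S_i$. Then
$$
\sum_{i'<i}t_{i'}p_{i'}^n(x)<B_i(x)\quad\text{and}\quad t_ip_i^n(x)\le B_i(x).
$$
It follows that, everywhere on $\X^n$,
$$
\sum_{i\le I}t_i\,p_i^n\,\ind_{S_i}\le2n^2b_j[W^s].
$$
Integrate this over $T$ with respect to $\lambda^n$. Each $P_i$ belongs to
$F_j$, so $P_i^n(S_i\cap T)\ge\frac12n^{-2}$. We obtain
$$
\tfrac12n^{-2}|V_j^s|\le2n^2\sum_QW^s(Q)\,Q^n(T\cap A_{j,Q}),
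$$
which is (b).

For (c), fix $j$ and put $n=n_j$, $V_j=\lim_sV_j^s$, and
$$
U_\infty=\{f_n[V_j]<n^2b_j[W]\}.
$$
Suppose that $P^n(U_\infty)>2n^{-2}$ for some $P\in F_j'$. Since $b_j[W]>0$ on
$U_\infty$, there is a $t_0>0$ such that
$$
P^n\big(n^2b_j[W]>\max(f_n[V_j],\,t_0p^n)\big)>2n^{-2}.
$$
The functions $b_j[W^s]$ increase pointwise to $b_j[W]$, and
$f_n[V_j^s]\le f_n[V_j]$. So for all large $s$ the same inequality holds with
$W^s$ and $V_j^s$ in place of $W$ and $V_j$. Every sufficiently late occurrence
of $(j,P)$ then adds mass at least $t_0$, which contradicts
$\sup_s|W^s|<\infty$.

Thus $P^n(U_\infty)\le2n^{-2}$ for all $P\in F_j'$. The set $U_\infty$ does not
depend on $P$, and $P\mapsto P^n(U_\infty)$ is continuous in total variation, so
the bound extends to all of $F_j$. Outside $U_\infty$ we have
$b_j[W]\le n^{-2}f_n[V_j]\le n^{-2}f_n[W]$. Hence $W$ fulfills the task.
\end{proof}

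\begin{proof}[Proof of Proposition \ref{lists}]
Write $V=\sum_{i\le I}t_i\delta_{P_i}$ as in the definition of steepness. For
$x\in\X^m$ put
$$
\sigma_i(x)=\sum_{i'\le i}t_{i'}p_{i'}^m(x),\qquad
J(x)=\{i:t_ip_i^m(x)\ge\sigma_{i-1}(x)\}.
$$
Steepness says that $P_i^m(i\in J)\ge m^{-2}$. Let $J_L(x)$ consist of the $L$
largest elements of $J(x)$, or all of them if there are fewer than $L$.

The partial sums $\sigma_i(x)$ at least double at each $i\in J(x)$. So if
$J(x)\setminus J_L(x)$ is nonempty, with largest element $i_0$, then
$\sigma_{i_0}(x)\le2^{-L}\sigma_I(x)$. In all cases,
$$
\sum_{i\in J(x)\setminus J_L(x)}t_ip_i^m(x)\le2^{-L}\sigma_I(x).
$$
Integration with respect to $\lambda^m$ gives
\begin{equation}\label{dropped}
\sum_it_i\,P_i^m(i\in J\setminus J_L)\le2^{-L}|V| .
\end{equation}
Call an index $i$ exceptional if $P_i^m(i\in J_L)<\frac12m^{-2}$. Such an index
has $P_i^m(i\in J\setminus J_L)\ge\frac12m^{-2}$. By (\ref{dropped}), the sum of
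$t_i$ over the exceptional indices is at most $m^22^{1-L}|V|$.

Cut $y\in\X^{mr}$ into $r$ blocks of length $m$. Let $\LL(y)$ contain $P_i$
whenever $i\in J_L(x)$ for one of the blocks $x$. This list has size at most
$Lr$. If $i$ is not exceptional, independence of the blocks gives
$P_i^{mr}(P_i\notin\LL)\le e^{-r/(2m^2)}$. Adding the contributions of the two
kinds of index proves the proposition.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tests}]
For each possible list member $Q'$ with $\|Q'-R\|>3\eps$, fix a measurable
$D_{Q'}\subseteq\X$ with $R(D_{Q'})-Q'(D_{Q'})>3\eps$. Write the sample as
$(y,z)$, where $y$ consists of the first $\lfloor n/2\rfloor$ observations. Let
$T$ be the event that, for every $Q'\in\LL(y)$ with $\|Q'-R\|>3\eps$, the
relative frequency of $D_{Q'}$ in $z$ is at least $R(D_{Q'})-\frac32\eps$.

Condition on $y$. The block $z$ is independent of $y$ and has length at least
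$n/2$. By Hoeffding's inequality, the frequency of a fixed set in $z$ deviates
from its mean by at least $\eps/2$ in a given direction with probability at most
$e^{-n\eps^2/4}$.

If $\|P-R\|\le\eps$, then $P(D_{Q'})\ge R(D_{Q'})-\eps$ for every $Q'$. A union
bound over $\LL(y)$ gives the first inequality.

Now let $\|Q-R\|>4\eps$, and suppose that some $Q'\in\LL(y)$ is within $\eps$ of
$Q$. Then $\|Q'-R\|>3\eps$ and $Q(D_{Q'})<R(D_{Q'})-2\eps$. For $T$ to occur,
the frequency of $D_{Q'}$ must exceed its mean under $Q$ by at least $\eps/2$.
Averaging over $y$ gives the second inequality.
\end{proof}

\section{Extensions and limits}

\subsection{Confidence sets}

When part (a) of Theorem~\ref{main} is not wanted, the argument for part (b)
alone needs only $\sum_nn^4\eta_n<\infty$. It also makes no use of the shape of
the sets $A_{j,Q}$. Suppose that $\C$ is separable and that $S_n(X^n)\subseteq\C$
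are confidence sets, with the events $\{Q\notin S_n\}$ measurable and
$Q^n(Q\notin S_n)\le\eta_n$ for all $Q\in\C$. Taking these events as the
$A_{j,Q}$ yields a discrete prior for which
$\Pi(S_n\mid X^n)\ge1-n^{-2}$ for all large $n$, almost surely under every
$P\in\C$.

\subsection{Dependent data}

The proof of Proposition~\ref{repair} does not need the laws on $\X^n$ to be
products. It needs only that they form a separable set for each $n$, which is
automatic on a countable alphabet. So let $\C$ be any class of processes on such
an alphabet. Suppose that a predictor $\rho$ satisfies
$$
\mu\big(\|\rho(\cdot\mid X^n)-\mu(\cdot\mid X^n)\|>r_n\big)\le\eta_n
\qquad\text{for all }\mu\in\C,
$$
where the conditional laws are those of the next symbol and
$\sum_nn^4\eta_n<\infty$. Use the displayed events as the sets $A_{j,\mu}$, and
choose each $F_j'$ dense for the laws of the first $n_j$ symbols. Choose $W_0$
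of mass one so that its mixture gives positive probability to every word that
is possible under some member of $\C$. The argument for part (b) alone then
produces a discrete mixture $\nu$ over $\C$ with
$$
\|\nu(\cdot\mid X^n)-\mu(\cdot\mid X^n)\|\le2r_n+n^{-2}
$$
for all large $n$, almost surely under every $\mu\in\C$. By contrast,
Propositions~\ref{lists} and~\ref{tests} do use independence, and we claim no
analogue of Theorem~\ref{main}(a) for general processes.

\subsection{Constant failure probability}

Some decay of $\eta_n$ is necessary in Theorem~\ref{main}(b), even if the factor
$2$ is replaced by a larger constant. Let $\C$ consist of the Bernoulli
distributions with rational parameter in $[\frac14,\frac34]$. The sample mean
has radius $O(n^{-1/2})$ for any fixed failure probability. Every prior on $\C$
has an atom $\theta_0$, and by Doob's theorem its posterior probability tends to
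one under $\theta_0$. Given $c>0$, choose rational $\theta_n$ in the interval
with $\sqrt n\,|\theta_n-\theta_0|\to2c$. The laws of $X^n$ under $\theta_n$ are
contiguous to those under $\theta_0$. So under $\theta_n$ the posterior still
concentrates on $\theta_0$, and the mass it gives to the ball of radius
$c/\sqrt n$ about $\theta_n$ tends to zero in probability.

\subsection{Open question}

Inequality (\ref{quant}) is quantitative. Take $\eta_n=0$, so that the $N_k$ are
absolute constants. For large $n$, let $\beta_n=\eps_k$, where $k$ is the largest
integer not exceeding $n$ with $N_1,\dots,N_k\le n$. Then $\beta_n\to0$, and
(\ref{quant}) shows that the posterior concentrates within
$$
10\min_{l\le n}\|P-R_l\|+5\beta_n
$$
of every $P\in\C$. Our $\beta_n$ decreases very slowly, whereas the minimum
distance estimator satisfies a bound of the same form with
$\beta_n=O(\sqrt{(\log n)/n})$ \citep{DL01}. We do not know whether some prior
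always does as well.

\end{document}
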